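# Two Eager Rules Suffice: The Parameterized Complexity of Eager Timeline-Based Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eager fragment of qualitative timeline-based planning restricts synchronization rules so that solution plans are recognized by deterministic automata of singly exponential size. How its complexity depends on the number of rules was left open. We work with the revised, disjunction-free definition of the fragment and, as usual, admit the empty plan. We show that plan existence is polynomial with one rule and PSPACE-complete with two, even if every variable has at most two values. For games with controllable durations and no domain rules, strategy existence is EXPTIME-complete with four rules. We then classify plan existence under all combinations of four parameters. It is fixed-parameter tractable in the number of variables together with their domain size, and in the number of rules together with their size. For every combination containing neither pair, it is PSPACE-complete for constant parameter values.

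## 1 Introduction

In timeline-based planning, a system is described by state variables, and synchronization rules constrain the intervals during which the variables hold their values [6]. Over discrete time, plan existence is EXPSPACE-complete [9], and strategy existence in the corresponding games is 2EXPTIME-complete [10]. In the *qualitative* fragment, rules only compare the order of events, and plan existence becomes PSPACE-complete [7].

Acampora et al. [1] introduced *eager* rules to obtain deterministic finite automata (DFAs) of singly exponential size, and hence synthesis in exponential time. Della Monica, Montanari, and Sala [8] corrected the definition. They require eager rules to be both *unambiguous* and *disjunction-free*, and they show that disjunctions can force larger automata. We use their definition throughout.

The conclusions of [1] propose a parameterized analysis in the number of rules. There is reason to hope for an improvement, because an eager rule offers no alternatives and can be checked greedily. The closest results we know concern dense time and metric constraints, where planning without trigger rules is NP-complete [4]. We know of no earlier hardness result for eager problems with a bounded number of rules or timelines.

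In this paper, we show that a single eager trigger rule can express any Boolean transition relation. Together with a goal rule, it makes plan existence PSPACE-hard. Two further rules make games EXPTIME-hard. Thus, bounding the number of rules does not remove the exponential cost of synthesis.

We also determine which bounds do help. Let $m$ be the number of variables, $d$ the largest domain size, $r$ the number of rules, and $\ell$ the largest number of existential quantifiers in a rule. Eager plan existence is fixed-parameter tractable in $(m,d)$ and in $(r,\ell)$. It is PSPACE-complete under each of the following four restrictions.

| | Few rules | Small rules |
|---|---|---|
| **Small domains** | $d\le2,\ r\le2$ | $d\le2,\ \ell\le13$ |
| **Few timelines** | $m\le3,\ r\le7$ | $m\le3,\ \ell\le3$ |

The algorithm for $(m,d)$ builds no automaton for the rules and also handles disjunctions. It does need unambiguity: without it, two disjunction-free rules over six fixed variables are PSPACE-hard.

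Section 2 fixes the notation. Section 3 locates the threshold between one and two rules and treats games. Section 4 gives the reduction with three timelines. Section 5 presents the algorithm for $(m,d)$, Section 6 completes the classification, and Section 7 lists the remaining questions.

## 2 Background

This section recalls eager planning and the problems from which we reduce.

### 2.1 Eager Planning and Games

A *state variable* $x$ has a nonempty finite domain $V_x$ and a transition function $T_x:V_x\to2^{V_x}$. A *timeline* for $x$ divides an interval $[0,H]$ into *tokens*, which have integer endpoints and positive length. Each token holds a value, and a value $v$ can only be followed by a value in $T_x(v)$. A *plan* has one timeline per variable, all with the same *horizon* $H$. As in [1, 8], the empty plan is allowed.

A *boundary* of $x$ is an endpoint of one of its tokens. The *events* $\mathit{start}(x,v)$ and $\mathit{end}(x,v)$ occur at the endpoints of the tokens of $x$ with value $v$. The value of $x$ *at* $t$ is that of the token covering $[t,t+1]$.

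A *rule* has the form $a_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_j$ or $\top\to\mathcal E_1\vee\dots\vee\mathcal E_j$. Each *statement* $\mathcal E_i$ has the form
$$\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\ \mathcal C,$$
where $\mathcal C$ is a conjunction of atoms $t\le t'$ and $t<t'$ between *terms* $s(a)$ and $e(a)$, the start and end of a named token. Equality abbreviates two atoms. Different names may denote the same token. We count both endpoints of the *trigger* $a_0$, and at least one endpoint of every other name, among the terms of $\mathcal C$.

A rule with a trigger holds if some statement holds for each token of $x_0$ with value $v_0$. A *triggerless* rule holds if some statement does. A *solution* is a plan satisfying all rules.

The *closure* $\hat{\mathcal C}$ is obtained by adding $s(a)<e(a)$ whenever both are terms of $\mathcal C$, and closing under reflexivity of $\le$, transitivity, and weakening of $<$ to $\le$.

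**Definition 1 (Eager rules [8, Definition 3.1]).** A rule is *unambiguous* if every existentially quantified name $a$ satisfies one of the following conditions in the closure of its statement. Here $t$ ranges over terms other than $s(a)$ and $e(a)$.

1. The name is *anchored*: $s(a)=s(a_0)$ or $s(a)=e(a_0)$.
2. Whenever $s(a)\le t$, also $e(a)\le t$.
3. Whenever $t\le e(a)$, also $t\le s(a)$.

A rule is *eager* if it is unambiguous and has just one statement.

A name with only one endpoint among the terms satisfies condition 2 or 3 vacuously.

Fix a plan and, if the rule has one, a trigger token. A *match* of a statement sends each term to an instant at which the corresponding event occurs, so that $\hat{\mathcal C}$ holds. The terms of $a_0$ must go to the endpoints of the trigger token, and the terms of each anchored name to endpoints of a single token. For other names, the two endpoints may come from different tokens. The next lemma expresses the re-matching idea of [8, Section 3].

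**Lemma 1.** *A statement of an unambiguous rule holds if and only if it has a match.*

*Proof.* Witnessing tokens give a match. Conversely, take a match and repair, one at a time, the unanchored names $a$ with two terms.

Under condition 3, move $e(a)$ back to the end of the token starting at $s(a)$. Upper bounds on $e(a)$ remain true. Lower bounds remain true because they are at most $s(a)$. Under condition 2, symmetrically, move $s(a)$ forward to the start of the token ending at $e(a)$. Each repair preserves $\hat{\mathcal C}$ and changes no other name. ∎

We use the timeline-based games of [2, 10] in the special case with no domain rules and only controllable durations. Each variable belongs to Charlie or to Eve. Charlie decides when tokens end. The owner of a variable chooses the value of each new token, with Charlie choosing first at each instant. Charlie wins if he eventually ends all timelines and obtains a solution.

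Plan existence for qualitative problems is in PSPACE [7], and strategy existence for eager games is in EXPTIME [8]. Our completeness results therefore need only hardness proofs.

### 2.2 Transition Formulas

A *transition formula* $\varphi$ is a nonempty conjunction of clauses. Each clause has three literals, indexed by $h\in\mathbb Z_3$, of the form $y_i=\beta$ or $y_i'=\beta$, with $1\le i\le n$ and $\beta\in\{0,1\}$. A *run* is a sequence $\sigma_0,\dots,\sigma_K$ in $\{0,1\}^n$ such that $\sigma_0=0^n$ and each pair $(\sigma_j,\sigma_{j+1})$ satisfies $\varphi$, where primed literals refer to $\sigma_{j+1}$. The run is *accepting* if $\sigma_K(1)=1$.

Deciding whether an accepting run exists is PSPACE-hard, by the standard encoding of a polynomial-space machine. Encode configurations so that the initial one is zero and bit 1 signals acceptance, and add a bit for each gate of a circuit computing the next configuration. By letting accepting configurations loop, we may assume that positive instances have an accepting run with $K$ odd.

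In the *formula game*, Eve repeatedly chooses a bit $\beta$, and Charlie must extend the run by some $\sigma$ with $\sigma(2)=\beta$. He wins if the run becomes accepting. Deciding the winner is EXPTIME-hard: use an alternating polynomial-space machine [5], with the players' choices as extra inputs to the circuit.

## 3 From One Rule to Two

In this section, we show that the complexity jumps from polynomial time to PSPACE-completeness with the second rule.

### 3.1 One Rule

**Theorem 1.** *Plan existence for problems with one eager rule is decidable in polynomial time.*

*Proof.* First test the empty plan, which satisfies every rule with a trigger. It remains to look for a nonempty plan in which a triggerless statement has a match.

Add two terms, *origin* and *horizon*, regarded as belonging to every variable. For terms $t,t'$ belonging to $x$, let $\rho(t,t')\subseteq\{<,=,>\}$ consist of the relations in which events of these two kinds can stand in some nonempty timeline for $x$. Reachability tests in $T_x$ compute these sets.

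Together with $\hat{\mathcal C}$, the constraints $\rho$ form a network of the point algebra, whose satisfiability over the rationals is decidable in polynomial time [3]. Every match in a nonempty plan solves the network.

Conversely, take a solution of the network. Rescale it so that the origin is 0 and distinct instants are integers that are sufficiently far apart. Fix $x$, and let $\tau<\tau'$ be consecutive instants used by its terms. Select a term at $\tau$, preferring a start term, and a term at $\tau'$, preferring an end term. Some timeline realizes these two events in this strict order. Copy the stretch between them into $[\tau,\tau']$, adjusting durations.

These stretches fit together. All start terms at an instant have the same value, as do all end terms. If both kinds occur at a junction, their constraint $\rho$ guarantees the transition. If only start terms occur, the left stretch was copied from a timeline in which it is followed by the required value. The case of only end terms is symmetric. We obtain a plan with a match, and Lemma 1 applies. ∎

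### 3.2 Two Rules

We simulate a clause by three tokens that start together, called *locks*. Each false literal forces one lock to end before the next, so three false literals create a cycle. Encoding satisfiability by acyclicity is a familiar idea, for instance from serializability [13]. The task here is to make a precedence conditional on a literal without using a disjunction.

Given $\varphi$, we use the following variables.

- The variable $x$ has values $\mathit{go}$ and $\mathit{stop}$. Either value may follow $\mathit{go}$, and nothing follows $\mathit{stop}$.
- The variables $y_1,\dots,y_n$ have values $0,1$ and all transitions.
- A clock $c$, and a variable $p_{C,h}$ for each clause $C$ and $h\in\mathbb Z_3$, each have one value, which may follow itself.
- The variable $o$ has one value, which nothing follows. Its only token therefore starts at 0.

We omit the value when quantifying over a one-valued variable.

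The rule $\mathcal R_\varphi$ has trigger $a[x=\mathit{go}]$. Its only statement quantifies a token $\kappa[c]$ and locks $b_{C,h}[p_{C,h}]$, and requires
$$s(\kappa)=s(a),\qquad e(\kappa)=e(a),\qquad s(b_{C,h})=e(a).$$

For literal $h$ of clause $C$, with index $i$ and bit $\beta$, it also quantifies fresh names $u[y_i=\beta]$ and $w[p_{C,h}]$. If the literal is $y_i'=\beta$, it requires
$$e(a)\le s(u)\le s(w)<e(b_{C,h+1}).\tag{1}$$
If the literal is $y_i=\beta$, it quantifies a further name $v[c]$ and requires
$$s(a)\le s(u)\le s(v)<s(w)<e(b_{C,h+1}).\tag{2}$$

The triggerless *goal* rule is the conjunction of the following requirements, with disjoint names:
$$\exists g[o]\,u[y_i=0].\ s(g)=s(u)\quad(1\le i\le n),$$
$$\exists a[x=\mathit{go}]\,u[y_1=1].\ e(a)=s(u).$$

Both rules are eager. The locks and $\kappa$ are anchored, and every other quantified name contributes one term.

**Lemma 2.** *The two rules have a solution if and only if $\varphi$ has an accepting run.*

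*Proof.* In a solution, the $\mathit{go}$ tokens are intervals $[t_j,t_{j+1}]$ with $0=t_0<\dots<t_K$. Locks start at $t_K$, so $t_K$ precedes the horizon. Let $\sigma_j(i)$ be the value of $y_i$ at $t_j$.

Consider the trigger $[t_j,t_{j+1}]$, and suppose that literal $h$ of $C$ is false in $(\sigma_j,\sigma_{j+1})$.

- In (1), $u$ cannot start at $t_{j+1}$. Hence $s(w)>t_{j+1}$.
- In (2), $s(u)>t_j$. Since $\kappa$ covers the trigger, $s(v)\ge t_{j+1}$. Again $s(w)>t_{j+1}$.

Thus $w$ starts after $b_{C,h}$ on the same timeline, and
$$e(b_{C,h})\le s(w)<e(b_{C,h+1}).$$
This cannot hold for all three $h$, so every clause is satisfied. The goal gives $\sigma_0=0^n$ and $\sigma_j(1)=1$ for some $j$.

Conversely, take an accepting run $\sigma_0,\dots,\sigma_K$. Divide time into blocks $[4j,4j+4]$ for $0\le j\le K$. Give $o$ a single token. Give $x$ and $c$ one token per block, with $x=\mathit{stop}$ only in the last. In block $j$, let $y_i$ hold $\sigma_j(i)$ for one unit and the opposite bit for three.

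Give each $p_{C,h}$ one token in block 0 and two in every later block, the first of which is the lock. For block $j+1$, choose a literal $h$ of $C$ that is true in $(\sigma_j,\sigma_{j+1})$. Give the locks with indices $h+1,h+2,h$ the durations $1,2,3$, respectively.

Now fix the trigger in block $j$. For a true literal, take $u$ at the beginning of the block that the literal refers to, take $v=\kappa$ if needed, and take the lock itself as $w$.

For a false literal, take $u$ one unit later, take the clock token of block $j+1$ as $v$ if needed, and take the token following the lock as $w$. The lock durations give the last inequality of (1) or (2). The goal also holds. ∎

We may split $\mathcal R_\varphi$ into one rule per clause, each with its own name $\kappa$, and split the goal into its conjuncts. Each resulting rule has at most $1+3+9$ existential quantifiers. This proves the following theorem.

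**Theorem 2.** *Eager plan existence is PSPACE-complete for $d\le2$ and $r\le2$, and for $d\le2$ and $\ell\le13$.*

In particular, let $\varphi$ describe an $n$-bit counter that accepts on overflow. We get a solvable two-rule problem with $O(n)$ variables and atoms in which every solution has horizon at least $2^n$. With one letter per time unit, as in [1], any automaton accepting a nonempty set of its solutions needs at least $2^n$ states, even if it is nondeterministic.

### 3.3 Games

Give all the variables above to Charlie. Give Eve a variable $z$ with values $0,1,\mathit{ask}$, where $T_z(\mathit{ask})=\{0,1\}$ and $T_z(0)=T_z(1)=\{\mathit{ask}\}$. Extend $\mathcal R_\varphi$ to require that an $\mathit{ask}$ token start at $e(a)$. For $\beta=0,1$, add the eager rule
$$a[z=\beta]\to\exists u[y_2=\beta].\ e(a)=s(u).\tag{3}$$

**Theorem 3.** *For games with controllable durations and no domain rules, strategy existence is EXPTIME-complete with four eager rules and $d\le3$.*

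*Proof.* Suppose that Charlie wins the formula game. He builds the plan of Lemma 2 block by block. This is possible because the layout of block $j$ depends only on $\sigma_0,\dots,\sigma_j$.

In each $\mathit{go}$ block, he ends $\mathit{ask}$ after one unit and keeps Eve's resulting bit until the block ends. If Eve starts with a bit at time 0, he keeps that bit instead. He then chooses $\sigma_{j+1}$ by his winning strategy. Once the run is accepting, he plays the $\mathit{stop}$ block, leaving $z$ at $\mathit{ask}$. All four rules hold.

Otherwise, let $L$ be the set of non-accepting assignments from which Charlie cannot force acceptance. It contains $0^n$. For each $\sigma\in L$, there is a bit $\beta(\sigma)$ such that every legal answer to it lies in $L$.

Whenever Eve can choose a bit, she reads the assignment $\sigma$ at the start of the latest $\mathit{go}$ token and chooses $\beta(\sigma)$. If this is undefined, she chooses arbitrarily.

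Suppose that the play yields a solution, and define $t_j,\sigma_j$ as in Lemma 2. Each $t_j$ is a boundary of $z$, and $\mathit{ask}$ starts at $t_{j+1}$. Hence the token of $z$ ending at $t_{j+1}$ holds a bit chosen during $[t_j,t_{j+1})$. If $\sigma_j\in L$, this bit is $\beta(\sigma_j)$, and (3) gives $\sigma_{j+1}\in L$. By induction no $\sigma_j$ is accepting, which contradicts the goal. ∎

## 4 Three Timelines

The previous reduction uses one timeline per bit. In this section, we store all bits on one timeline $x$. Two further timelines $z_0,z_1$ compare consecutive assignments through overlapping tokens.

Each $z_g$ has four values, with transitions
$$\mathit{init}\to\mathit{idle},\qquad \mathit{idle}\to\mathit{go},\qquad \mathit{go}\to\mathit{idle},\qquad \mathit{idle}\to\mathit{fin}.$$
Its $\mathit{go}$ tokens are called *windows*.

The domain of $x$ consists of four *hubs* and a sequence of *layers* of three values each. For $g\in\{0,1\}$, $1\le i\le n$, and each clause $C$, there are:

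- layers $A_i^g$ and $B_i^g$, with values indexed by $0,1,*$;
- a layer $D_C^g$, with values indexed by $\mathbb Z_3$.

All $A$ layers come first, then all $B$ layers, then all $D$ layers. A hub may be followed by any value of the first layer, a value of a layer by any value of the next, and a value of the last layer by any hub.

The hubs are $\langle g,s\rangle$ and $\langle g,e\rangle$, for $g=0,1$. They trigger four rules:
$$a[x=\langle g,s\rangle]\to\exists b[z_g=\mathit{idle}].\ s(a)=s(b),$$
$$a[x=\langle g,e\rangle]\to\exists b[z_g=\mathit{idle}].\ s(a)=e(b).$$

Write $v\prec v'$ for the following requirement, with fresh names:
$$\exists u[x=v]\,u'[x=v'].\ s(a)\le s(u)<s(u')<e(a).$$
For each $g$, one rule with trigger $a[z_g=\mathit{go}]$ requires, for all $i$ and $\beta$,
$$A_i^g[\beta]\prec A_i^g[*],\qquad B_i^g[\beta]\prec B_i^g[*],\qquad A_i^{1-g}[*]\prec A_i^{1-g}[\beta],\tag{4}$$
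$$B_i^g[\beta]\prec A_i^{1-g}[1-\beta].\tag{5}$$
For literal $h$ of each clause $C$, the same rule requires
$$A_i^g[\beta]\prec D_C^g[h]\ \text{ if it is } y_i=\beta,\qquad B_i^g[\beta]\prec D_C^g[h]\ \text{ if it is } y_i'=\beta.\tag{6}$$

The seventh rule is the goal. It is the conjunction, with disjoint names, of
$$\exists a[z_0=\mathit{go}]\,b[z_1=\mathit{init}]\,u[x=A_i^0[0]].\ s(a)\le s(u)<e(b)\quad(1\le i\le n),\tag{7}$$
$$\exists a[z_0=\mathit{go}]\,b[z_1=\mathit{fin}]\,u[x=A_1^1[1]].\ s(b)\le s(u)<e(a).\tag{8}$$

Every quantified name contributes one term. The rules are therefore eager, both under Definition 1 and under the original definition of [1].

**Lemma 3.** *In a solution, exactly two hubs start in the interior of each window. They start at the endpoints of an idle token of the other window variable, and divide the window into three parts. If windows are ordered by start time, they alternate between $z_0$ and $z_1$, and the third part of each is the first part of the next.*

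*Proof.* Let $W$ be a window of $z_g$. All three values of $A_1^g$ start during $W$, so at least two hubs start in its interior. Since $z_g$ has no boundary there, these instants are endpoints of idle tokens of $z_{1-g}$. In particular, every window has a boundary of the other variable in its interior. Hence no window contains another.

If the end of an idle token were followed by another idle endpoint in the interior of $W$, a window would lie between them. The interior idle endpoints are therefore exactly the start and the end of one token.

If that token is followed by $\mathit{fin}$, there is no later window, since it would have no interior hub. Otherwise, it is followed by the next window $W'$, which extends beyond $W$. The end of $W$ starts an idle token and is the first boundary of $z_g$ inside $W'$. So it ends the first part of $W'$. ∎

**Lemma 4.** *The seven rules have a solution if and only if $\varphi$ has an accepting run with $K$ odd.*

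*Proof.* Consider a window of $z_g$ in a solution, and take its parts to be closed on the left and open on the right. At most one value of each layer starts in each part. In a layer mentioned by the window's rule, all three values must start. Hence each such value $v$ starts exactly once, in a part $\pi(v)\in\{1,2,3\}$, and $\pi$ is a bijection on the layer.

The requirement $v\prec v'$ now means $\pi(v)\le\pi(v')$ if the layer of $v$ precedes that of $v'$. Otherwise, it means $\pi(v)<\pi(v')$.

By (4), there are assignments $\sigma,\sigma'$ for which the first two rows below describe the window. Then (5) forces the third row.

| Layer | Part 1 | Part 2 | Part 3 |
|---|---|---|---|
| $A_i^g$ | $\sigma(i)$ | $1-\sigma(i)$ | $*$ |
| $A_i^{1-g}$ | $*$ | $1-\sigma'(i)$ | $\sigma'(i)$ |
| $B_i^g$ | $\sigma'(i)$ | $1-\sigma'(i)$ | $*$ |

Some value $D_C^g[h]$ starts in part 1. By (6), literal $h$ of $C$ is true. Thus $(\sigma,\sigma')$ satisfies $\varphi$. By Lemma 3, the assignment $\sigma'$ of a window is the assignment $\sigma$ of the next.

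The window in (7) starts before $\mathit{init}$ ends, so its first part ends exactly there. It is therefore the same window for all $i$, and it has $\sigma=0^n$. Similarly, the third part of the window in (8) starts with $\mathit{fin}$. That window is the last one and has $\sigma'(1)=1$. Both windows belong to $z_0$, so we obtain an accepting run with $K$ odd.

Conversely, take such a run. Let $x$ make $2K+1$ passes through the layers, each except the first beginning with a hub. For $0\le j<K$ and $g=j\bmod2$, let passes $2j+1,2j+2,2j+3$ form a window of $z_g$, and let pass $2j+2$ be an idle token of $z_{1-g}$. Complete $z_1$ with $\mathit{init}$ in the first pass and $\mathit{fin}$ in the last. Every pass after the first starts at an idle endpoint, and we choose its hub accordingly.

Fill window $j$ according to the table, with $(\sigma,\sigma')=(\sigma_j,\sigma_{j+1})$. In each $D_C^g$, put the index of a true literal first and the other two indices afterwards. Consecutive windows agree on the $A$ layers of their shared pass, and they use different $B$ and $D$ layers. Choose all unconstrained values arbitrarily.

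Requirements (4), (5), (7), and (8) hold by construction. Requirement (6) holds for the chosen true literal. It holds for the other two because its left-hand value starts in part 1 or 2. ∎

Splitting the rules into their independent conjuncts leaves at most three existential quantifiers per rule.

**Theorem 4.** *Eager plan existence is PSPACE-complete for $m\le3$ and $r\le7$, and for $m\le3$ and $\ell\le3$.*

## 5 Bounded State Variables

In this section, we bound $m$ and $d$ and allow arbitrary unambiguous rules, possibly with disjunctions. We compute a finite family of plan templates that does not depend on the rules. If a nonempty solution exists, one of the templates yields a solution.

The induction on the alphabet follows the small-model argument of Weis and Immerman for two-variable logic [15]. We also use Hébrard's arch factorization [11] and Simon's comparison of words by their short subwords [14]. Throughout, *subword* means subsequence.

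### 5.1 Marked Words

Encode a nonempty plan of horizon $H$ by a word of length $H+1$. For each variable, the letter at $t$ records the values just before and after $t$, using a blank at the two ends, and whether $t$ is a boundary. The alphabet $\Sigma$ has at most $(2(d+1)^2)^m$ letters. A word encodes a plan exactly when its first letter, its last letter, and each pair of adjacent letters are admissible.

Put $k=2m+1$, and let $q\ge1$ bound the number of terms in a statement. A *marking* of a word distinguishes at most $k$ positions:
$$\mu=u_0\,\underline{\gamma_1}\,u_1\cdots\underline{\gamma_j}\,u_j,\qquad 0\le j\le k.$$
The words $u_i$ are its *gaps*. The marking is *tight* if $\gamma_{i+1}$ does not occur in $u_i$ for $1\le i<j$.

For markings with the same sequence of marked letters, write $\mu\preceq\mu'$ if each gap of $\mu$ is a subword of the corresponding gap of $\mu'$. Write $\mu\preceq_q\mu'$ if this holds for all subwords of length at most $q$ of the gaps of $\mu$. Both relations are transitive and compatible with concatenation.

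A marking is a *frame* for a rule with trigger $a_0[x=v]$ if the following positions exist and are exactly its marks:

- a position $s$ carrying $\mathit{start}(x,v)$;
- the next boundary after $s$ of every variable starting a token at $s$, where $e$ denotes the one for $x$;
- the next boundary after $e$ of every variable starting a token at $e$.

For a triggerless rule, a frame is a word with no marks. Frames are tight, because each mark after the first is the first boundary of some variable after an earlier mark.

A frame specifies the endpoints of the trigger and of all anchored names. Matches are therefore defined in any frame, even if its word does not encode a plan: these endpoints must go to their designated marks. Call a marking *good* if, for every rule for which it is a frame, some statement has a match. By Lemma 1, a word encoding a plan encodes a solution if and only if all its markings are good.

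**Lemma 5.** *Goodness is decidable in polynomial time. If $\mu$ is good and $\mu\preceq_q\mu'$, then $\mu'$ is good.*

*Proof.* Frames are recognized by scanning the word. To find a match, we use the usual propagation for constraints closed under minimum [12]. Each term has a set of admissible positions, and we initially put it at the least one. While an atom $t\le t'$ or $t<t'$ is violated, we advance $t'$ to its next admissible position, failing if there is none. The assignment stays pointwise at or below every match, so the procedure is correct.

Suppose that $\mu'$ is a frame for a rule. Each gap of $\mu$ uses only letters of the corresponding gap of $\mu'$. Hence $\mu$ is also a frame, with its marks in the same roles. A match in $\mu$ uses at most $q$ positions in each gap, so it transfers to $\mu'$. ∎

Write $w\sqsubseteq w'$ if, for every tight marking $\mu'$ of $w'$, there is a marking $\mu$ of $w$ with $\mu\preceq\mu'$. Taking no marks shows that $w$ is then a subword of $w'$. Tightness is inherited downwards along $\preceq$ and by factors. Consequently, $\sqsubseteq$ is transitive and compatible with concatenation.

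**Lemma 6.** *If $w$ encodes a solution and $w\sqsubseteq w'$, then $w'$ encodes a solution.*

*Proof.* Mark the first position, the last position, or two adjacent positions of $w'$. These markings are tight, and an empty gap must correspond to an empty gap of $w$. Thus $w'$ encodes a plan. Its tight markings are good by Lemma 5. Its other markings are not frames, so they are good too. ∎

### 5.2 Templates

A *template* is an expression built from letters and $\varepsilon$ by concatenation and an operation $E^\sharp$. Its instance $E(N)$ is obtained by reading every $\sharp$ as the $N$-th power.

For $k\le N\le N'$, we have $u^N\sqsubseteq u^{N'}$, because we can delete $N'-N$ unmarked copies of $u$. By induction on templates,
$$E(N)\sqsubseteq E(N')\qquad(k\le N\le N').\tag{9}$$

**Lemma 7.** *From $B\subseteq\Sigma$ and $k$, one can compute a finite set $\mathcal T_B$ of templates over $B$ such that every $w\in B^*$ satisfies $w\sqsubseteq E(N)$ for some $E\in\mathcal T_B$ and all sufficiently large $N$.*

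*Proof.* We use induction on $|B|$, starting with $\mathcal T_\emptyset=\{\varepsilon\}$.

Write $w=w_1\gamma_1\cdots w_t\gamma_tw_{t+1}$ by repeatedly removing the shortest prefix that contains every letter of $B$. Then $w_i$ omits $\gamma_i$, and $w_{t+1}$ omits some letter. By induction, for some $N\ge k$,
$$w\sqsubseteq w'E'(N),\qquad w'=G_1(N)\cdots G_t(N).$$
Here $E'\in\mathcal T_{B'}$ for some $B'\subsetneq B$, and each $G_i$ belongs to the finite set
$$\Gamma=\{E\gamma:\gamma\in B,\ E\in\mathcal T_{B\setminus\{\gamma\}}\}.$$
Each *block* $G_i(N)$ contains every letter of $B$.

Put $p=|\Gamma|^k$. If $t\le2p+k$, use the template $G_1\cdots G_tE'$.

Otherwise, consider the sequence of overlapping tuples $(G_i,\dots,G_{i+k-1})$. It has at least $2p+2$ entries. A tuple repeats among the first $p+1$ entries, and a tuple repeats among the last $p+1$. We can therefore write the sequence as $XYZY'X'$, where:

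- $Y$, $Z$, and $Y'$ are nonempty, and $|XY|,|Y'X'|\le p$;
- $Y$ and $Z$ begin with the same tuple;
- $Z$ and $Y'$ end with the same tuple.

Erase cycles from $Z$ to obtain a sequence $Z'$ of length at most $p$ with the same first and last tuples. Take $M\ge\max(N,|w'|)$. Consecutive tuples of
$$X\,Y^M\,Z'\,(Y')^M\,X'$$
still overlap correctly, so they spell a sequence of members of $\Gamma$. Let $w''$ be the word obtained by instantiating these members at $N$.

We claim that $w'\sqsubseteq w''$. In a tight marking of $w''$, no gap between two marks contains a whole block. All marks therefore lie in $k$ consecutive blocks, that is, in one occurrence of a tuple. This occurrence is a copy of an occurrence in the original sequence. Put the same marks there.

The inner gaps are identical, so it remains to compare the outer ones. If the copy lies in $XY^M$, the blocks before the original form a subsequence of the blocks before the copy. Otherwise, at least $M$ blocks precede the copy, and they contain every word over $B$ of length at most $M$ as a subword. In both cases the first gap embeds. The argument for the last gap is symmetric, using $(Y')^MX'$. If there are no marks, the same argument applies to any tuple occurrence. This proves the claim.

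Replace the two exponents $M$ by $\sharp$ and append $E'$. This gives a template
$$F=U_1U_2^\sharp U_3U_4^\sharp U_5E',$$
where each $U_i$ is a product of at most $p+k$ members of $\Gamma$. By (9), $w\sqsubseteq w''E'(N)\sqsubseteq F(M)$, and the same holds for larger exponents.

Let $\mathcal T_B$ contain all templates of the two bounded forms used above. ∎

Expanding nested powers would make the degree of the running time depend on $\Sigma$. The next lemma avoids this.

**Lemma 8.** *From a template $E$ and from $k,q$, one can compute a set $\mathcal M(E)$ of marked words, in time $f(E,k)\,q^{O(1)}$ for a computable $f$, such that for all $N\ge k+(k+1)q$:*

1. *every marking $\mu$ of $E(N)$ satisfies $\nu\preceq_q\mu$ for some $\nu\in\mathcal M(E)$;*
2. *every $\nu\in\mathcal M(E)$ satisfies $\mu\preceq_q\nu$ for some marking $\mu$ of $E(N)$.*

*Proof.* For a letter or $\varepsilon$, take all markings. For a concatenation, take all products with at most $k$ marks. Both properties are preserved.

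For $F^\sharp$, put $z=F(1)$ and take all words
$$\nu_1\cdots\nu_i\,z^q\,\nu_{i+1}\cdots\nu_j,\qquad 0\le i\le j\le k,$$
with $\nu_1,\dots,\nu_j\in\mathcal M(F)$ and at most $k$ marks in total. The factor $z^q$ is unmarked.

For property 1, at most $k$ copies of $F(N)$ contain marks. The others form at most $k+1$ runs, one of which has at least $q$ copies and so contains $z^q$ as a subword. Replace that run by $z^q$, delete the other runs, and apply the induction hypothesis to the marked copies.

For property 2, apply the induction hypothesis to $\nu_1,\dots,\nu_j$, and replace $z^q$ by $F(N)^{N-j}$. Every subword of the latter of length at most $q$ is a subword of $z^q$.

The number of words produced, and their lengths divided by $q$, are bounded in terms of $E$ and $k$. ∎

**Theorem 5.** *For qualitative problems $P$ with unambiguous rules, possibly disjunctive, plan existence is decidable in time $f(m,d)\,|P|^{O(1)}$ for a computable function $f$.*

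*Proof.* Accept if the empty plan is a solution. Otherwise, accept if there is $E\in\mathcal T_\Sigma$ such that $E(2)$ encodes a plan and all members of $\mathcal M(E)$ are good. Lemmas 5, 7, and 8 give the time bound.

All $E(N)$ with $N\ge2$ have the same first letter, last letter, and set of adjacent pairs. By Lemmas 5 and 8, a template therefore passes the test exactly when its sufficiently large instances encode solutions. By Lemmas 6 and 7, such a template exists whenever a nonempty solution does. ∎

## 6 A Complete Classification

We now combine the results and show that Theorem 5 needs unambiguity.

**Theorem 6.** *Let $X\subseteq\{m,d,r,\ell\}$. If $X$ contains $\{m,d\}$ or $\{r,\ell\}$, eager plan existence is fixed-parameter tractable in $X$. Otherwise, it is PSPACE-complete for some constant bounds on the parameters in $X$.*

*Proof.* Theorems 2 and 4 cover all sets containing neither pair, and Theorem 5 covers $\{m,d\}$.

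For $\{r,\ell\}$, note that the rules mention at most $r(\ell+1)$ pairs $(x,v)$. Delete every unmentioned variable, since a single token can fill its timeline.

For each remaining variable, keep its mentioned values and the transitions among them, and replace the other values as follows. Let $u,u'$ range over its mentioned values and a symbol $\bot$. Introduce a value $[u,u']$ if some nonempty path of unmentioned values can follow $u$ and be followed by $u'$. Add the transitions $u\to[u,u']\to u'$. Conditions and transitions involving $\bot$ are omitted.

Merging maximal runs of unmentioned tokens turns an old solution into a new one. Conversely, multiply all durations of a new solution by $d$, and expand each token $[u,u']$ along a simple witnessing path. Both operations preserve the order of the endpoints of all mentioned tokens. In the new problem, $m$ and $d$ are bounded in terms of $r$ and $\ell$, so Theorem 5 applies. ∎

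**Theorem 7.** *There are six fixed state variables, each with at most two values, over which plan existence for two disjunction-free qualitative rules is PSPACE-complete.*

*Proof.* Take $x$ and $c$ from Section 3.2, one bit variable $y$, and three lock variables $p_0,p_1,p_2$. We run the construction of that section sequentially. Let $\varphi$ have clauses $C_1,\dots,C_M$, and put $L=n+M$.

The rule triggered by $a[x=\mathit{go}]$ quantifies clock tokens $\kappa_1,\dots,\kappa_{2L}$ with
$$s(\kappa_1)=s(a),\qquad e(\kappa_i)=s(\kappa_{i+1}),\qquad e(\kappa_L)=e(a).$$
Bit $i$ of the current assignment is the value of $y$ at $s(\kappa_i)$. Bit $i$ of the next assignment is its value at $s(\kappa_{L+i})$. Consecutive triggers thus agree on their shared assignment.

For clause $C_j$, put $\lambda=L+n+j$, and quantify fresh locks $b_h[p_h]$ starting at $s(\kappa_\lambda)$. Suppose that literal $h$ requires the bit $\beta$ at $s(\kappa_\iota)$, where necessarily $\iota<\lambda$. With fresh names $u[y=\beta]$, $v_i[c]$, and $w[p_h]$, require
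$$s(\kappa_\iota)\le s(u)\le s(v_\iota)<s(v_{\iota+1})<\dots<s(v_{\lambda-1})<s(w)<e(b_{h+1}).$$

If the literal is false, then inductively $s(v_i)\ge s(\kappa_{i+1})$. Hence $s(w)>s(\kappa_\lambda)$, and so $e(b_h)<e(b_{h+1})$. As before, some literal must be true.

The goal requires a $\mathit{go}$ token that begins with $n$ consecutive clock tokens, at each of whose starts $y$ starts the value 0. It also requires that $y$ start the value 1 at the end of this or a later $\mathit{go}$ token. Every solution therefore contains an accepting run.

Conversely, given an accepting run, use one token of $x$ and $L$ clock tokens of length 4 for each assignment, with $x=\mathit{stop}$ for the last assignment. Within each clock token, let $y$ show the stored bit, or 0 if none is stored, followed by the opposite bit.

Each clock token hosts at most one clause test, so we can lay out its locks as in Lemma 2. For a true literal, take $u$ at $s(\kappa_\iota)$, $v_i=\kappa_i$, and $w=b_h$. For a false literal, take the second token of $y$ within $\kappa_\iota$ as $u$, take $v_i=\kappa_{i+1}$, and take the token following $b_h$ as $w$. Both rules hold. ∎

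## 7 Conclusions

We answered the question of [1] on the number of rules. Under the revised definition of eagerness, one trigger rule and one goal already reach the full complexity of qualitative planning, and four rules reach the full complexity of eager games. Among the four parameters studied, and unless P = PSPACE, planning is tractable only when both parameters of the variables or both parameters of the rules are bounded.

The two restrictions that define eagerness play different roles. Disjunctions can increase the size of DFAs [8], but they leave plan existence over fixed variables polynomial. Ambiguity makes that problem PSPACE-complete. This last result concerns computational complexity and does not address the effect of ambiguity on DFA size.

We have not determined the complexity of eager planning with one or two timelines, or of eager games with fewer than four rules. The function $f$ given by our proof of Theorem 5 is non-elementary. It remains open whether it can be made elementary, and whether the theorem extends to games.
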